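# The limiting equilibrium of insider and stealth trading under superlinear penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qiao and Xia (2026) study a continuous-time Kyle model with $N$ noise traders and a random prosecution time. Assuming $\gamma=\beta\eta/(\eta+\alpha-1)<1/2$, they show that a limiting equilibrium can exist only if the insider trades at the scale $N^\gamma$. We consider their model when criminal penalties are superlinear ($\alpha>1$) and the crowd obscures detection ($\beta>0$). For $\gamma<1/2$ we prove that the limiting equilibrium exists, is unique, and is explicit. For bounded asset values we then relate it to the finite market. (i) Its constant price supports asymptotic equilibria if and only if the hazard rate passes an integral test. (ii) Under that test, every sequence of exact or asymptotic equilibria converges to it, provided $\eta>1$ and $p\alpha\ge2$, where $p$ is the penalty concentration. Two further parameter ranges are covered under growth conditions. (iii) If $\gamma\ge1/2$, the profit in any exact equilibrium with finite expected volume has order $\sqrt N$ instead. The existence of exact equilibria at finite $N$ remains open.

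## 1 Introduction

In the model of Kyle (1985), and in its continuous-time form due to Back (1992), an informed trader is restrained only by the effect of his orders on the price. An illegal insider also fears prosecution. Carré, Collin-Dufresne, and Gabriel (2022) analyzed penalties in one period, and Kacperczyk and Pagnotta (2024) in two. Çetin (2025) solved the continuous-time model with a quadratic penalty assessed at the horizon, and Acciaio and Çetin (2026) let that penalty vanish. Qiao and Zhang (2025) treated other running costs and obtained a unique equilibrium for finitely many asset values and a short horizon.

Ma, Xia, and Zhang (2025) connected legal risk with the stealth trading of Barclay and Warner (1993). They proved existence and convergence of equilibria in a one-period market with a binary asset value and $N$ noise traders. The insider's order there has size $N^\gamma$, and $\gamma$ is called the stealth index.

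Qiao and Xia (2026), henceforth QX, carried this idea to continuous time, with prosecution possible at any moment and penalties that depend on the whole trade history. Four exponents govern their model. The hazard rate is of order $|N^{-\beta}\theta|^\eta$ for moderate trading rates $\theta$, and the criminal penalty is essentially the $L^p$ norm of $|\theta|^\alpha$.

Their main result (QX, Theorem 3.4) gives necessary conditions. A finite-$N$ equilibrium must solve a system of backward equations. When $2\beta\eta<\eta+\alpha-1$, a limiting equilibrium must be deterministic and have $\gamma=\beta\eta/(\eta+\alpha-1)$. General existence and uniqueness in the limit are left unresolved (QX, Remark 3.6). For $\alpha>1$, the cases $\eta=1$ and $\eta=p\alpha$ are solved (QX, Propositions 4.1 and 4.2). The scaling and the constant price are built into the definition of the limit, and equilibria of the finite market are not shown to obey them.

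We strengthen this theorem for $\alpha>1$ and $\beta>0$, under Assumption 2.1 below. Results 1–3 assume $\gamma<1/2$, and results 2–4 assume a bounded asset value.

1. The necessary condition on $\gamma$ is sufficient. For all $\eta\ge1$ and $1\le p<\infty$ there is exactly one limiting equilibrium, and we give it explicitly (Theorem 3.1).
2. The limiting price supports $\varepsilon_N$-equilibria with $\varepsilon_N\to0$ if and only if the hazard rate satisfies an integral test at infinity (Theorem 3.2). In particular, Theorem 3.8 of QX needs an additional hypothesis.
3. Under this test, and for $\eta>1$ and $p\alpha\ge2$, all exact and asymptotic equilibria converge to the limiting one, in prices, profits, and orders (Theorem 3.3). No scaling or Markov structure is assumed of them. The theorem also covers $\eta>1$, $\beta<1/2$ when the hazard rate grows at least quadratically, and exact equilibria with $\eta=1$, $p\alpha\ge2$ when it grows at least linearly.
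4. The threshold $1/2$ is sharp. For $\gamma\ge1/2$, exact equilibria with finite expected volume earn a profit of order $\sqrt N$ (Theorem 3.4).

We use the weak formulation of Qiao and Zhang (2025). From QX we take the choice of $\int|\theta|^{p\alpha}$ as state variable, with a multiplier for the time constraint, and we turn it into a global verification inequality.

The main difficulty is in result 3. An insider with little left to gain can submit very large orders almost free of charge. Such orders can carry information, so the penalty alone does not show that prices are uninformative. For $\eta>1$ we prove that only an insider whose valuation is close to the future price can afford them, and that such insiders cannot move the price.

Section 2 sets out the model and Section 3 states the theorems. Section 4 draws consequences for regulation, and Section 5 concludes. Proofs are in Appendices A, B, and C.

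## 2 Problem formulation

The asset value $V$ has a nondegenerate law $\mu$ with support $\mathcal V$, mean $m$, and finite variance. Under a reference measure $\mathbb P$, let $B$ be a Brownian motion on $[0,T]$ with augmented natural filtration $\mathbb F=(\mathcal F_t)$. The order flow is $Q_t=\sqrt N\int_0^t\sigma_s\,dB_s$, where $\sigma$ is deterministic, bounded, and bounded away from zero.

A trading strategy is an $\mathbb F$-progressive rate $\theta$. It acts through the density
$$X^\theta=\mathcal E\Big(\int_0^\cdot\frac{\theta_s}{\sqrt N\sigma_s}\,dB_s\Big),\qquad d\mathbb P^\theta=X^\theta_T\,d\mathbb P .$$
Thus $dQ_t=\theta_t\,dt+\sqrt N\sigma_t\,dB^\theta_t$ for a $\mathbb P^\theta$-Brownian motion $B^\theta$. A pricing rule is a progressive process $P$ with values in the convex hull of $\mathcal V$.

### 2.1 Dynamic legal risk

Put $\lambda_t=\lambda(t,N^{-\beta}\theta_t)$ and $\Lambda_t=\int_0^t\lambda_s\,ds$. With $\xi$ an independent unit exponential variable, trading ends at
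$$\tau=\inf\{t:\Lambda_t\ge\xi\}\wedge T.$$
An insider who knows $V=v$ has gains $G_t=\int_0^t\theta_s(v-P_s)\,ds$. If prosecuted at time $t$, he pays
$$\Pi_t=W\Big(\Big(\int_0^t\varpi_0(\theta_s)^p\,ds\Big)^{1/p},\ cG_t^+\Big)+\iota\,G_t^+ .$$
Here $c\ge0$ and $\iota\in\{0,1\}$. The choice $\iota=0$ gives the objective (2.2.3) of QX, and $\iota=1$ adds disgorgement of positive gains.

The following assumption is in force throughout.

**Assumption 2.1.** *We have $\alpha>1$, $\beta>0$, $\eta\ge1$, and $1\le p<\infty$. The functions $\lambda,\varpi_0,W$ are measurable and nonnegative, and there are $\kappa,b,C_1,C>0$ such that:*

*(i) $\lambda(t,0)=0$, and $\lambda(t,z)/|z|^\eta\to\kappa$ as $z\to0$, uniformly in $t$;*

*(ii) $C^{-1}\bar\lambda(|z|)\le\lambda(t,z)\le C\bar\lambda(|z|)$ for $z\neq0$, where $\bar\lambda:(0,\infty)\to(0,\infty)$ is nondecreasing;*

*(iii) $|\varpi_0(z)-b|z|^\alpha|\le C$ on $\mathbb R$, and $|W(x,y)-C_1(x+y)|\le C$ on $\mathbb R_+^2$.*

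Compared with Assumptions 3.1–3.3 of QX in this parameter range, we drop differentiability and require uniformity in time and in the sign of the order. The uniformity is automatic when $\lambda$ is even and does not depend on $t$. We write
$$q=p\alpha,\qquad r=\eta+\alpha-1,\qquad \gamma=\beta\eta/r,\qquad C_2=\kappa bC_1 .$$
Note that $pr\ge q>1$ and $0<\gamma<\beta$. Minkowski's inequality gives
$$-C\le\Pi_t-bC_1\Big(\int_0^t|\theta_s|^q\,ds\Big)^{1/p}\le C(1+G_t^+).\tag{2.1}$$

### 2.2 Profit maximization and equilibrium

In all statements about the finite market, $\mathcal V$ is bounded, with diameter $D$. A strategy is *admissible*, written $\theta\in\mathcal A$, if $\int_0^T(\theta_t^2+|\theta_t|^q+\lambda_t)\,dt<\infty$ a.s., $X^\theta$ is a martingale, and $\mathbb E^\theta\int_0^T|\theta_t|\,dt<\infty$. Its expected profit is
$$J(P;\theta,v)=\mathbb E^\theta\int_0^Te^{-\Lambda_t}\big(\theta_t(v-P_t)-\lambda_t\Pi_t\big)\,dt .$$
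Our proofs apply equally to any subclass of $\mathcal A$ that contains the bounded strategies and is stable under stopping. For example, one may add Novikov's condition, as QX do.

For a jointly measurable family $\theta=(\theta^v)_{v\in\mathcal V}$ of admissible strategies, the rational price is
$$P^\theta_t=\frac{\int vX_t^{\theta^v}\mu(dv)}{\int X_t^{\theta^v}\mu(dv)} .$$

**Definition 2.2** (QX, Definition 3.7). *A pair $(\theta,P)$ is an $\varepsilon$-equilibrium if, for all $v\in\mathcal V$ and $t\le T$,*
$$N^{-\gamma}J(P;\theta^v,v)\ge\sup_{\vartheta\in\mathcal A}N^{-\gamma}J(P;\vartheta,v)-\varepsilon,\qquad \mathbb E|P_t-P_t^\theta|\le\varepsilon .$$
*It is an exact equilibrium if $\varepsilon=0$.*

### 2.3 Limiting equilibrium

Let $\gamma<1/2$. For a scaled rate $a\in L^1[0,T]$, set
$$x_t=\int_0^t|a_s|^q\,ds,\qquad \tilde J(a;v,P)=\int_0^T\big(a_t(v-P_t)-C_2|a_t|^\eta x_t^{1/p}\big)\,dt,$$
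with $0\cdot\infty=0$. Write $\tilde J(a;v)=\tilde J(a;v,m)$. In proving their Theorem 3.4(ii), QX reduce the limiting game to the following problem, which we take as the definition.

**Definition 2.3.** *A limiting equilibrium consists of the constant price $m$ and a family $(a^{\star v})$ such that each $a^{\star v}$ maximizes $\mathbb E\tilde J(a;v)$ over progressive $a$ with $\mathbb E\int_0^Ta_t^2\,dt<\infty$.*

**Proposition 2.4.** *Let $V$ be bounded and $\gamma<1/2$. For each $L$,*
$$N^{-\gamma}J(P;N^\gamma a,v)-\mathbb E\tilde J(a;v,P)\to0\quad\text{as }N\to\infty,$$
*uniformly over $v$, pricing rules $P$, and progressive $a$ with $|a|\le L$.*

## 3 Equilibrium characterization

For $u\in[0,1]$ define
$$k(u)=q-1-\Big(\frac q\eta-1\Big)u,\qquad I(u)=\int_0^uk(w)^q\,d\big[(wk(w)^{\eta-1})^p\big].$$
On $[0,1)$ we have $k>0$ and
$$(uk^{\eta-1})'=k^{\eta-2}\big((1-u)(q-1)+u(\eta-1)\big)>0.$$
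Hence $I$ is continuous and strictly increasing.

**Theorem 3.1.** *Let $\gamma<1/2$. There is exactly one limiting equilibrium, up to null sets. For $v=m$ the strategy and its value $U(m)$ are zero. For $\Delta=|v-m|>0$ and $t<T$,*
$$a^{\star v}_t=\operatorname{sgn}(v-m)\frac{A}{k(u_t)},\qquad I(u_t)=\frac tT\,I(1),\qquad A=\Big(\frac{\Delta}{\eta C_2}\Big)^{1/r}\Big(\frac{I(1)}T\Big)^{1/(pr)},\tag{3.1}$$
*and the value is*
$$U(v)=\frac{r\,\Delta AT}{\alpha(pr-1)} .$$
*Moreover, for each $v$ and $\delta>0$ there is $C_{v,\delta}$ such that*
$$\|a-a^{\star v}\|_{L^1}\le\delta+C_{v,\delta}\big(U(v)-\tilde J(a;v)\big),\qquad a\in L^1[0,T].\tag{3.2}$$

The limiting problem involves $\lambda$ only near zero, but in a finite market the insider can trade arbitrarily fast. Whether this matters is decided by the condition
$$\int_1^\infty\frac{dz}{\big(z^{\alpha-1}\bar\lambda(z)\big)^p}<\infty .\tag{D}$$
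It always holds if $\alpha>1+1/p$, or if $\bar\lambda$ grows at least linearly.

**Theorem 3.2.** *Let $V$ be bounded and $\gamma<1/2$.*

*(i) Suppose (D) holds. There are $L_N\to\infty$ and $\varepsilon_N\to0$ such that, with $\theta_N^v=N^\gamma\big((-L_N)\vee a^{\star v}\wedge L_N\big)$, both $(\theta_N,m)$ and $(\theta_N,P^{\theta_N})$ are $\varepsilon_N$-equilibria.*

*(ii) Suppose (D) fails. Then $\sup_\theta J(m;\theta,v)=\infty$ for every $N$ and every $v\ne m$, already over bounded deterministic strategies. Thus the price $m$ is not part of an $\varepsilon$-equilibrium for any finite $\varepsilon$.*

The next theorem is our main result. It derives the stealth index and the constant price from the equilibrium conditions of the finite market.

**Theorem 3.3.** *Let $V$ be bounded, let $\gamma<1/2$, and let (D) hold. Let $(\theta_N,P_N)$ be $\varepsilon_N$-equilibria along a sequence $N\to\infty$, with $\varepsilon_N\to0$. Assume one of the following:*

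*(a) $\eta>1$ and $p\alpha\ge2$;*

*(b) $\eta>1$, $\beta<1/2$, and $\inf_{z\ge1}\bar\lambda(z)/z^2>0$;*

*(c) $\eta=1$, $p\alpha\ge2$, and $N^{-\gamma}\|\theta_N^v\|_{L^q[0,T]}$ is a.s. bounded by a constant independent of $N$ and $v$. This bound holds automatically if the equilibria are exact and $\inf_{z\ge1}\bar\lambda(z)/z>0$.*

*Then*
$$\mathbb E\int_0^T|P_{N,t}-m|\,dt\to0,\qquad \sup_{v\in\mathcal V}\big|N^{-\gamma}J(P_N;\theta_N^v,v)-U(v)\big|\to0,$$
*and, for every $v\in\mathcal V$,*
$$\mathbb E^{\theta_N^v}\int_0^T\big|N^{-\gamma}\theta^v_{N,t}\mathbf 1_{\{t<\tau\}}-a_t^{\star v}\big|\,dt\to0 .$$
*For $v\neq m$, the first limit also holds under $\mathbb P^{\theta_N^v}$.*

Theorem 3.2(i) supplies sequences satisfying the hypotheses in each of the three cases, and their prices can be taken exactly rational.

The last theorem treats the range excluded in QX. It does not require (D).

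**Theorem 3.4.** *Let $V$ be bounded and $\gamma\ge1/2$. There is $C$ such that, for all large $N$, every exact equilibrium $(\theta,P)$ with $\int\mathbb E^{\theta^v}\|\theta^v\|_{L^1}\,\mu(dv)<\infty$ satisfies*
$$C^{-1}\sqrt N\le\int J(P;\theta^v,v)\,\mu(dv)\le C\sqrt N .$$

## 4 Dynamic legal risk and regulatory impact

The equilibria found in Propositions 4.1 and 4.2 of QX are increasing and constant in time, respectively. Formula (3.1) contains both and exhibits a third pattern.

**Proposition 4.1.** *Let $\gamma<1/2$ and $v\ne m$.*

*(i) The intensity $|a^{\star v}_t|$ is strictly increasing if $\eta<p\alpha$, constant if $\eta=p\alpha$, and strictly decreasing if $\eta>p\alpha$.*

*(ii) It is unbounded if and only if $\eta=1$. For $\eta>1$, the ratio of final to initial intensity is $\eta(q-1)/(q(\eta-1))$.*

*(iii) The expected penalty is the fraction $1/(\eta+\alpha)$ of the gross gains.*

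So trading explodes before the announcement only when detection is linear in small orders. If detection is convex enough, the insider trades hardest at the start, while he has little history to be punished for. Raising the penalty level $C_2$ scales his orders by $C_2^{-1/r}$, but leaves their timing and the share of gains lost to penalties unchanged.

**Example 4.2.** Take $\lambda(t,z)=\log(1+|z|)$, $\varpi_0(z)=z^2$, $W(x,y)=x+y$, $p=1$, $0<\beta<1$, and $V$ bounded. Then $\eta=1$, $\alpha=2$, $\gamma=\beta/2$, and the hypotheses of Theorem 3.8 of QX hold. But (D) fails, so the limiting equilibrium is not an $\varepsilon$-equilibrium for any $N$ or $\varepsilon$. The constants in the proof of that theorem depend on the strategy, and therefore do not control the supremum over deviations. With $\lambda(t,z)=|z|$ instead, the limiting equilibrium is the same and (D) holds. The two surveillance schemes are thus indistinguishable in the limit, although only one deters block trades.

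**Remark 4.3.** No unconditional existence theorem is possible in the boundary cases $\alpha=1$ or $\beta=0$. There the limiting problem of QX has the form of the insider's problem with $N=1$ and price $m$. Suppose $\lambda$ is bounded and $\alpha<1+1/p$. A fixed volume traded at rate $z$ is prosecuted with probability $O(1/z)$, and the penalty is $O(1+z^{\alpha-1/p})$. Letting $z\to\infty$ shows that any volume can be traded at negligible cost, so the value is infinite for $v\neq m$.

## 5 Conclusions

For $\alpha>1$, $\beta>0$, and $\gamma<1/2$, the limiting equilibrium exists and is unique. Under the hypotheses of Theorem 3.3 it describes every equilibrium of a large market. Together, Theorems 3.3 and 3.4 identify $\min\{\beta\eta/(\eta+\alpha-1),1/2\}$ as the growth exponent of equilibrium profit in the cases they cover.

We have not proved that exact equilibria exist at finite $N$, and we give no rates of convergence. Convergence outside cases (a)–(c) of Theorem 3.3 is also open.

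## Appendix A. Proofs in Section 2

Unless stated otherwise, $C$ depends only on the model data. The symbol $o(1)$ denotes a quantity that vanishes as $N\to\infty$ for a fixed truncation level $L$, uniformly in $v$, $P$, and the strategy.

For $\theta=N^\gamma a$, put
$$R=N^{\beta-\gamma},\qquad \ell_t=R^\eta\lambda(t,a_t/R),\qquad \pi_t=N^{-\gamma\alpha}\Pi_t,\qquad f_t=a_t(v-P_t)-\ell_t\pi_t .$$
Then $R\to\infty$ and $R^\eta=N^{\gamma(\alpha-1)}$. Given $\mathcal F_T$, the event $\{\tau>t\}$ has probability $e^{-\Lambda_t}$ for $t<T$. Together with (2.1), this gives
$$N^{-\gamma}J(P;\theta,v)=\mathbb E^\theta\int_0^\tau f_t\,dt,\qquad \pi_t\ge\big(bC_1x_t^{1/p}-CN^{-\gamma\alpha}\big)^+.\tag{A.1}$$

Also $(X^\theta)^2=X^{2\theta}\exp\big(N^{-1}\int_0^\cdot\theta_s^2\sigma_s^{-2}ds\big)$. Hence, for a stopping time $\rho\le T$ and a constant $\delta$,
$$N^{-1}\int_0^\rho\theta_t^2\,dt\le\delta\ \text{ a.s.}\quad\Longrightarrow\quad\mathbb E(X^\theta_\rho-1)^2\le e^{C\delta}-1.\tag{A.2}$$

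**Proof of Proposition 2.4.** If $|a|\le L$, then $\ell_t=(\kappa+o(1))|a_t|^\eta$ and $\Lambda_T=o(1)$. By (2.1) and $\alpha>1$, we have $\pi_t=bC_1x_t^{1/p}+o(1)$. Therefore $\int_0^Te^{-\Lambda_t}f_t\,dt=\tilde J(a;v,P)+o(1)$, and this quantity is bounded in terms of $L$. Since $\gamma<1/2$, (A.2) gives $\mathbb E|X_T^\theta-1|=o(1)$, so $\mathbb E^\theta$ may be replaced by $\mathbb E$. ∎

## Appendix B. Proofs in Section 3

**Proof of Theorem 3.1.** By symmetry, let $v-m=\Delta\ge0$. In Steps 1–3 we assume $\Delta>0$.

*Step 1: a verification inequality.* Let $A>0$ be arbitrary for now, and put $\nu=\Delta A/q$. Parametrize an interval $[0,\bar x]$ by $u\in[0,1]$ through
$$C_2\,x(u)^{1/p}=\frac\Delta\eta\,A^{1-\eta}\,u\,k(u)^{\eta-1}.$$
For $x=x(u)<\bar x$, define
$$\phi(x)=\frac A{k(u)},\qquad F(x)=\frac{\Delta(1-u)}{q\,\phi(x)^{q-1}},$$
and let $F=0$ on $[\bar x,\infty]$. Consider
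$$g(x,z)=\nu+F(x)|z|^q+C_2x^{1/p}|z|^\eta-\Delta z .$$

For $x<\bar x$, this function is strictly convex in $z$. Since $\eta C_2x^{1/p}\phi(x)^{\eta-1}=\Delta u$, at $z=\phi(x)$ we have
$$\partial_zg=\Delta(1-u)+\Delta u-\Delta=0,\qquad g=\nu-\Delta\phi(x)k(u)/q=0 .$$
So $g(x,\cdot)\ge0$, with equality only at $\phi(x)$.

If $\eta>1$, the same computation at $u=1$ gives $g(\bar x,\cdot)\ge0$. If $\eta=1$, this follows from $C_2\bar x^{1/p}=\Delta$. Beyond $\bar x$, the function $g$ is nondecreasing in $x$. Hence $g\ge0$ everywhere.

Let $a\in L^1$ satisfy $\tilde J(a;v)>-\infty$. Then $a=0$ a.e. on $\{x_t=\infty\}$, so $\int_0^TF(x_t)|a_t|^q\,dt=\int_0^{x_T}F$. With $U_A=\nu T+\int_0^\infty F$, we obtain
$$U_A-\tilde J(a;v)=\int_0^Tg(x_t,a_t)\,dt+\int_{x_T}^\infty F\ \ge0.\tag{B.1}$$

*Step 2: attainment.* Under the feedback $a=\phi(x)$, the level $x$ is reached at time $\hat t(x)=\int_0^x\phi^{-q}$. Substitution gives
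$$\hat t(x(u))=\Big(\frac\Delta{\eta C_2}\Big)^pA^{-pr}I(u).$$
For the value of $A$ in (3.1), $\hat t(\bar x)=T$. The feedback then produces $a^\star=a^{\star v}$, and both terms on the right of (B.1) vanish. So $a^\star$ is optimal and $U(v)=U_A$.

If $\eta>1$, then $k(1)>0$ and $a^\star$ is bounded. If $\eta=1$, then $k(u)=(q-1)(1-u)$ and $I(1)-I(u)\asymp(1-u)^{q+1}$. In that case $a_t^\star\asymp(T-t)^{-1/(q+1)}$. In both cases $a^\star\in L^2\cap L^q$.

As a function of a free $A$, the integral $\int F$ is a constant times $A^{1-pr}$. Every $U_A$ is an upper bound for the value, so our choice of $A$ minimizes $U_A$. Differentiation gives $\int F=\nu T/(pr-1)$, which yields the formula for $U(v)$.

*Step 3: maximizing sequences before $T$.* Suppose $\tilde J(a^n;v)\to U(v)$, and let $x^n$ be the state of $a^n$. Fix $x_1<\bar x$. By (B.1), for large $n$ the path $x^n$ reaches $x_1$ at some time $s_n$.

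On $[0,x_1]\times\mathbb R$, the function $g$ is continuous and vanishes only on the graph of $\phi$. It also dominates a positive multiple of $|z|^q$ for large $|z|$. So for each $\delta>0$ there is $C_\delta$ such that, on this set,
$$|z-\phi(x)|+\big||z|^q\phi(x)^{-q}-1\big|\le\delta+C_\delta\,g(x,z).$$
Integrating and using (B.1), we get
$$\sup_{t\le s_n}|\hat t(x^n_t)-t|\to0,\qquad\int_0^{s_n}|a_t^n-\phi(x^n_t)|\,dt\to0 .$$
In particular $s_n\to\hat t(x_1)$. Since $a^\star=\phi\circ\hat t^{-1}$ and $x_1$ is arbitrary, $a^n\to a^\star$ in $L^1[0,T']$ for every $T'<T$.

*Step 4: no volume concentrates at $T$.* Write the value as $h(\Delta)$, a constant times $\Delta^{1+1/r}$. This includes $\Delta=0$, where $a^\star=0$ is optimal. Using $|a|$ in the problem with discrepancy $\Delta'\ge0$ gives
$$(\Delta'-\Delta)\|a\|_{L^1}\le h(\Delta')-\tilde J(a;v).\tag{B.2}$$
Taking $a=a^\star$ shows that $\|a^\star\|_{L^1}=h'(\Delta)$. Taking $a=a^n$ and then $\Delta'\downarrow\Delta$ shows that $\limsup\|a^n\|_{L^1}\le h'(\Delta)$. Hence $a^n\to a^\star$ in $L^1[0,T]$, by Step 3 if $\Delta>0$ and directly if $\Delta=0$.

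This proves (3.2) when $U(v)-\tilde J(a;v)$ is below a positive threshold depending on $v$ and $\delta$. Above the threshold, (3.2) follows from (B.2) with $\Delta'=\Delta+1$. Applying the result to each path gives optimality and uniqueness among random strategies. ∎

The next two lemmas control all strategies at once. Put
$$w_t=\big((D+1)|a_t|-\ell_t\pi_t\big)^+,$$
so that $f_t+|a_t|\le w_t$.

**Lemma B.1.** *Under (D), for all $N$, $L\ge2$, and $\theta\in\mathcal A$, a.s.,*
$$\int_0^Tw_t\mathbf 1_{\{|a_t|>L\}}\,dt\le C\big(L^{1-pr}+R^{1-pr}+N^{-\gamma q}\big).$$
*In particular, $\int_0^Tw_t\,dt\le C$.*

*Proof.* Let $\bar\ell(z)=R^\eta\bar\lambda(z/R)$ and $H\geq 2$. If $H<|a_t|\le2H$ and $w_t>0$, then $\pi_t\le CH/\bar\ell(H)$. By (A.1),
$$x_t\le x^H:=C\big((H/\bar\ell(H))^p+N^{-\gamma q}\big).$$
At such times $w_t\le CH^{1-q}|a_t|^q$. Since $\int_0^T|a_t|^q\mathbf 1_{\{x_t\le x^H\}}dt\le x^H$, these times contribute at most
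$$CH\big(H^{\alpha-1}\bar\ell(H)\big)^{-p}+CH^{1-q}N^{-\gamma q}.$$

Sum over $H=2^jL$, $j\ge0$. By monotonicity of $\bar\ell$, the total is at most
$$C\int_{L/2}^\infty\big(z^{\alpha-1}\bar\ell(z)\big)^{-p}dz+CN^{-\gamma q}.$$
For $z\le R$ we have $\bar\ell(z)\ge z^\eta/C$, so this range contributes at most $CL^{1-pr}$. The integral over $[R,\infty)$ equals $R^{1-pr}$ times the integral in (D). The last assertion follows by taking $L=2$. ∎

Let $y$ denote one of the processes $x$ and $\Lambda$. For $K\in[1,\infty]$, put $\rho_K=\inf\{t\le T:y_t\ge K\}$, with $\inf\emptyset=\infty$, and
$$a'_t=a_t\mathbf 1_{\{|a_t|\le L\}}\mathbf 1_{\{t<\tau\wedge\rho_K\}},\qquad x'_t=\int_0^t|a'_s|^q\,ds .$$

**Lemma B.2.** *Under (D), there is a function $\chi$ with $\chi(K)\to0=\chi(\infty)$ as $K\to\infty$ such that, for $L\ge2$ and all $\theta\in\mathcal A$,*
$$N^{-\gamma}J(P;\theta,v)\le\mathbb E^\theta\Big[\tilde J(a';v,P)-\int_0^\tau|a_t-a'_t|\,dt\Big]+CL^{1-pr}+\chi(K)+o(1).$$
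*The term $o(1)$ is uniform in $K$.*

*Proof.* We bound $f_t+|a_t-a_t'|$ on three subsets of $[0,\tau)$ and use (A.1).

Where $|a_t|>L$, Lemma B.1 applies.

Where $|a_t|\le L$ and $t<\rho_K$, we have $a_t=a'_t$. Since $x'\le x$ and $x'\le L^qT$,
$$f_t\le a'_t(v-P_t)-C_2|a_t'|^\eta(x'_t)^{1/p}+o(1).$$

It remains to consider $|a_t|\le L$ and $t\ge\rho_K$. If $y=x$, then $\ell_t\pi_t\ge\frac12C_2K^{1/p}|a_t|^\eta$ for $N$ large in terms of $L$. We may then take
$$\chi(K)=T\sup_{z\ge0}\big((D+1)z-\tfrac12C_2K^{1/p}z^\eta\big).$$
This tends to zero, and for $\eta=1$ it vanishes for large $K$. If $y=\Lambda$, the set is empty unless $\xi>K$. By Lemma B.1 we may take $\chi(K)=Ce^{-K}$. ∎

**Proof of Theorem 3.2.** *(i)* Choose $L_N\to\infty$ so slowly that $N^{2\gamma-1}L_N\to0$ and the error in Proposition 2.4 with $L=L_N$ tends to zero. The functions $a^{\star v}$ are bounded multiples of a single $L^2$ function. So (A.2) gives
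$$\sup_t\mathbb E|P_t^{\theta_N}-m|\le2D\sup_{v,t}\mathbb E\big|X_t^{\theta_N^v}-1\big|\to0.\tag{B.3}$$
Truncation lowers the penalty term in $\tilde J$ and changes the gains by a vanishing amount. Hence $N^{-\gamma}J(P;\theta_N^v,v)\to U(v)$ uniformly in $v$, both for $P=m$ and for $P=P^{\theta_N}$.

Now let $\theta=N^\gamma a$ be any deviation. For $P=m$, Lemma B.2 with $K=\infty$ and Theorem 3.1 bound its scaled profit by $U(v)+CL^{1-pr}+o(1)$.

For $P=P^{\theta_N}$, let $P^\circ$ be the same rule computed with $B^\theta$ in place of $B$. Since $\theta_N$ is deterministic, $P^\circ$ satisfies (B.3) under $\mathbb P^\theta$. The substitution changes each log-density at time $t$ by at most
$$S_t=CN^{2\gamma-1}L_N\int_0^t|a_s|\,ds.$$
Along a linear interpolation of the log-densities, the derivative of the posterior mean is a covariance bounded by $DS_t$. Thus $|P_t-P_t^\circ|\le DS_t$, and
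$$\tilde J(a';v,P)\le U(v)+L\int_0^T|P^\circ_t-m|\,dt+CLN^{2\gamma-1}L_N\Big(LT+\int_0^\tau|a_t-a'_t|\,dt\Big).$$
For large $N$, the last integral is absorbed by the negative term in Lemma B.2. We again obtain the bound $U(v)+CL^{1-pr}+o(1)$. Let $N\to\infty$ and then $L\to\infty$.

*(ii)* Fix $N$, on which constants may now depend, and a volume $Y>0$. Put $z_j=2^j$ and $n_j=(z_j/\bar\lambda(z_j))^p$. Choose $j_0\ge0$ with $Y/z_{j_0}\le T$. All sums below run over indices in $[j_0,j_1]$. Since (D) fails, Cauchy condensation gives
$$S:=\sum_jz_j^{1-q}n_j\to\infty\quad\text{as }j_1\to\infty.$$

Let $\zeta=Y/S$. For $j=j_0,\dots,j_1$ in turn, trade the volume $\zeta z_j^{1-q}n_j$ at rate $N^\beta z_j$, in the direction of $v-m$. The total volume is $Y$ and the total time is at most $T$.

Phase $j$ adds at most $C\zeta z_j^{1-q}n_j^{1-1/p}$ to $\Lambda$. By Hölder's inequality,
$$\Lambda_T\le C\zeta S^{1-1/p}=C\zeta^{1/p}Y^{1-1/p}.$$
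During phase $j$ we have $\int_0^t|\theta_s|^qds\le C\zeta\sum_{i\le j}n_i$. Therefore
$$\int_0^T\lambda_t\Big(\int_0^t|\theta_s|^qds\Big)^{1/p}dt\le C\zeta^{1+1/p}\sum_jz_j^{1-q}\sum_{i\le j}n_i\le C\zeta^{1+1/p}S=C\zeta^{1/p}Y,$$
where we used $\sum_{j\ge i}z_j^{1-q}\le Cz_i^{1-q}$.

Both bounds vanish as $j_1\to\infty$. By (2.1), $J(m;\theta,v)\to|v-m|Y$. Since $Y$ is arbitrary, the supremum is infinite. ∎

**Proof of Theorem 3.3.** Write $P=P_N$ and $X^v=X^{\theta_N^v}$. Take $y=x$ in cases (a) and (c), and $y=\Lambda$ in case (b).

In cases (a) and (c), Hölder's inequality bounds $N^{-1}\int_0^{\rho_K\wedge T}\theta_t^2\,dt$ by $N^{2\gamma-1}T^{1-2/q}K^{2/q}$. In case (b), the inequality $\theta_t^2\le N^{2\beta}(1+C\lambda_t)$ bounds it by $N^{2\beta-1}(T+CK)$. Both bounds vanish for fixed $K$, and hence also along some sequence $K_N\to\infty$. Let $\rho^v$ be the time $\rho_{K_N}$ associated with $\theta_N^v$. By (A.2),
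$$\sup_v\mathbb E|X^v_{\rho^v\wedge T}-1|\to0.\tag{B.4}$$

*Step 1: after $\rho^v$, the price is close to $v$.* We claim that
$$\sup_v\mathbb E\int_{\rho^v\wedge T}^T|v-P_t|\,dt\to0.\tag{B.5}$$

In case (c), $\rho^v=\infty$ for large $N$, so only the assertion about exact equilibria needs proof. Under its hypotheses, $\ell_t\ge|a_t|/C$ for all values of $a_t$. By (A.1) there is then a constant $K$ such that $f_t\le-|a_t|$ whenever $x_t\ge K$. Stopping at $\rho_K$ is a strict improvement unless $a$ vanishes afterwards. So an optimal strategy has $x_T\le K$ a.s.

Now let $\eta>1$. Fix $K$ and $L$, and form $a'$ from $\theta_N^v$. The variable $\tilde J(a';v,P)$ is bounded in terms of $L$, and is determined by $\xi$ and $\mathcal F_{\rho_K\wedge T}$. So Lemma B.2 and (B.4) give
$$N^{-\gamma}J(P;\theta_N^v,v)\le\mathbb E\tilde J(a';v,P)+CL^{1-pr}+\chi(K)+o(1).\tag{B.6}$$

We construct a deviation in two stages. First, let $K_0=(D/C_2)^p$, and obtain $\hat a$ from $a'$ by deleting the trades at times when $x_t'\ge K_0$ and $|a'_t|>1$. These trades contribute nonpositively to $\tilde J$, and deleting them lowers the cost of the others. Thus
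$$\tilde J(\hat a;v,P)\ge\tilde J(a';v,P),\qquad\int_0^T|\hat a_t|^q\,dt\le K_0+T.$$

Second, resume trading at a low rate:
$$\check a_t=\hat a_t+\delta_1\operatorname{sgn}(v-P_t)\,|v-P_t|^{1/(\eta-1)}\,\mathbf 1_{\{t\ge\tau\wedge\rho_K\}}.$$
Here $\delta_1>0$ is chosen so that $\delta_1D^{1/(\eta-1)}\le1$ and $C_2\delta_1^{\eta-1}(K_0+2T)^{1/p}\le1/2$. It does not depend on $K$, $L$, or $N$. Then
$$\tilde J(\check a;v,P)\ge\tilde J(a';v,P)+\frac{\delta_1}2\int_{\rho_K\wedge T}^T|v-P_t|^{\eta/(\eta-1)}dt .$$

For each fixed value of $\xi$, the time $\tau$ is an $\mathbb F$-stopping time, and $\check a$ is progressive and bounded by $L$. Apply Proposition 2.4 and $\varepsilon_N$-optimality to $N^\gamma\check a$, average over $\xi$, and compare with (B.6). Letting $N\to\infty$ and then $L\to\infty$ yields
$$\limsup_N\ \sup_v\ \mathbb E\int_{\rho_K\wedge T}^T|v-P_t|^{\eta/(\eta-1)}dt\le2\chi(K)/\delta_1 .$$
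Since $\rho^v\ge\rho_K$ for large $N$ and $K$ is arbitrary, (B.5) follows.

*Step 2: the price converges.* Put
$$Z_t=\int X_t^v\,\mu(dv),\qquad d_t=\int\mathbf 1_{\{\rho^v\le t\}}|v-P_t|\,\mu(dv),\qquad \Gamma_t=\int\mathbf 1_{\{\rho^v\le t\}}|v-P_t|X_t^v\,\mu(dv).$$
The definition of the rational price gives
$$m-P_t=(P_t^{\theta_N}-P_t)Z_t+\int(v-P_t)(1-X_t^v)\,\mu(dv).$$
Consequently,
$$|m-P_t|\le|P_t^{\theta_N}-P_t|Z_t+D\int|X^v_{t\wedge\rho^v}-1|\,\mu(dv)+d_t+\Gamma_t .$$
Since $\mathbb EZ_t=1$, the first three terms vanish in $\mathbb P\otimes dt$-measure, by Definition 2.2, (B.4), and (B.5).

The densities in $\Gamma_t$ need not be uniformly integrable. We handle them with a stopping argument of the kind behind the domination inequality of Lenglart (1977). Fix $\delta,s>0$, and partition $\mathcal V$ into Borel sets $\mathcal V_1,\dots,\mathcal V_n$ of diameter at most $\delta$. Define
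$$S_t^j=\mu\{v\in\mathcal V_j:\rho^v\le t\},\qquad Y_t^j=\int_{\mathcal V_j}\mathbf 1_{\{\rho^v\le t\}}X_t^v\,\mu(dv).$$

The process $S^j$ is adapted, right-continuous, and nondecreasing. So the event $E^v=\{\rho^v\le t,\ S^j_{\rho^v}<s\}$ belongs to $\mathcal F_{t\wedge\rho^v}$, and it contains $\{\rho^v\le t,\ S^j_t<s\}$. On each path, the set of $v\in\mathcal V_j$ for which $E^v$ occurs has $\mu$-measure at most $s$, because all these $\rho^v$ strictly precede the first time $S^j$ reaches $s$. Optional sampling and (B.4) now give
$$\mathbb E\big[Y_t^j\mathbf 1_{\{S_t^j<s\}}\big]\le\int_{\mathcal V_j}\mathbb E\big[X^v_{t\wedge\rho^v}\mathbf 1_{E^v}\big]\mu(dv)\le s+o(1).$$

On $\{S_t^j\ge s\}$ we have $\operatorname{dist}(P_t,\mathcal V_j)\le d_t/s$. Therefore
$$\Gamma_t\le\Big(\delta+\frac{d_t}s\Big)Z_t+D\sum_{j=1}^nY_t^j\mathbf 1_{\{S_t^j<s\}},$$
and so $\limsup_N\mathbb E\int_0^T(1\wedge\Gamma_t)\,dt\le T(\delta+nDs)$. Let $s\to0$ and then $\delta\to0$. Thus $P\to m$ in measure, and by boundedness in $L^1(\mathbb P\otimes dt)$. Together with (B.4), this also gives
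$$\sup_v\mathbb E^{\theta_N^v}\int_0^{\rho^v\wedge T}|P_t-m|\,dt\to0.\tag{B.7}$$

*Step 3: profits and orders converge.* The insider may deviate to a truncation of $N^\gamma a^{\star v}$. By Proposition 2.4 and Step 2,
$$\liminf_N\ \inf_v\big(N^{-\gamma}J(P;\theta_N^v,v)-U(v)\big)\ge0 .$$

For the opposite bound, apply Lemma B.2 with $K=K_N$. By (B.7) we may replace $P$ by $m$ in $\tilde J$, which gives
$$N^{-\gamma}J(P;\theta_N^v,v)-U(v)+\mathbb E^{\theta_N^v}\Big[U(v)-\tilde J(a';v)+\int_0^\tau|a_t-a'_t|\,dt\Big]\le CL^{1-pr}+o(1).$$
The expectation is nonnegative by Theorem 3.1. So the scaled profits converge uniformly to $U$, and the upper limit of the expectation is at most $CL^{1-pr}$. By (3.2),
$$\limsup_N\mathbb E^{\theta_N^v}\Big[\|a'-a^{\star v}\|_{L^1}+\int_0^\tau|a_t-a'_t|\,dt\Big]\le\delta+(1+C_{v,\delta})CL^{1-pr}.$$
Letting $L\to\infty$ and then $\delta\to0$ proves convergence of the orders.

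Finally, let $v\ne m$. Then $|a^{\star v}|$ is bounded away from zero, while $a'$ vanishes after $\rho^v$. The last display therefore gives $\mathbb E^{\theta_N^v}[T-\rho^v\wedge T]\to0$. With (B.7), the price converges under $\mathbb P^{\theta_N^v}$. ∎

**Proof of Theorem 3.4.** Let $\Sigma=\int_0^T\sigma_t^2\,dt$.

*Lower bound.* Following the idea of Back (1992), we use strategies that leave the unconditional law of the order flow unchanged. Put $M=Q/\sqrt N$ and $\psi(t,z)=\exp(-\frac12\int_t^T\sigma_s^2ds)\sin z$. For $0<\delta\le1/(2D)$, define
$$X_t^v=1+\delta(v-m)\psi(t,M_t),\qquad\vartheta_t^v=\sqrt N\,\delta(v-m)\sigma_t^2\,\partial_z\psi(t,M_t)/X_t^v .$$
Itô's formula shows that $X^v=X^{\vartheta^v}$, and $|\vartheta^v|\le C\delta\sqrt N$. Since $\int(v-m)(v-P_t)\,\mu(dv)=\operatorname{Var}V$, for any pricing rule we have
$$\int\mathbb E^{\vartheta^v}\!\int_0^T\vartheta_t^v(v-P_t)\,dt\,\mu(dv)=\delta\sqrt N\,\Sigma e^{-\Sigma/2}\operatorname{Var}V .$$

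Because $\beta>\gamma\ge1/2$, we have $\Lambda_T\le C\delta^\eta N^{(1/2-\beta)\eta}\to0$. So discounting by $e^{-\Lambda}$ costs $o(\sqrt N)$. By (2.1), the expected penalty is at most
$$C\delta^{\eta+\alpha}N^{1/2+r(1/2-\gamma)}+o(\sqrt N).$$
Since $\gamma\ge1/2$ and $\eta+\alpha>1$, a small fixed $\delta$ gives the lower bound.

*Upper bound.* Fix $v$, write $\theta=\theta^v$, and put
$$Y_s=\mathbb E^\theta\Big[\int_s^Te^{-(\Lambda_t-\Lambda_s)}\theta_t(v-P_t)\,dt\,\Big|\,\mathcal F_s\Big].$$
Then $Y_s\ge0$ a.s. Otherwise, since penalties are nonnegative, stopping at $s$ on $\{Y_s<0\}$ would be a strict improvement. The identity $1=e^{-\Lambda_t}+\int_0^t\lambda_se^{-(\Lambda_t-\Lambda_s)}ds$ and Fubini's theorem give
$$\mathbb E^\theta G_T=Y_0+\mathbb E^\theta\int_0^T\lambda_sY_s\,ds\ge J(P;\theta,v).$$

Now work under the joint law $\mu(dv)\mathbb P^{\theta^v}(d\omega)$, with expectation $\bar{\mathbb E}$. Under this law, $P_t=\bar{\mathbb E}[V|\mathcal F_t]$. Let $\bar\theta$ be the optional projection of $\theta^V$ on $\mathbb F$. The innovation $\bar Q=Q-\int_0^\cdot\bar\theta_t\,dt$ is an $\mathbb F$-martingale with $\langle\bar Q\rangle_T=N\Sigma$.

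For a.e. $t$ we have $\bar{\mathbb E}[\theta_t^VP_t]=\bar{\mathbb E}[\bar\theta_tV]$, and the noise orders have mean zero given $V$. Hence
$$\bar{\mathbb E}G_T=\bar{\mathbb E}\Big[V\int_0^T(\theta^V_t-\bar\theta_t)\,dt\Big]=\bar{\mathbb E}\big[(V-m)\bar Q_T\big]\le\sqrt{N\Sigma\operatorname{Var}V}.\qquad∎$$

## Appendix C. Proofs in Section 4

**Proof of Proposition 4.1.** In (3.1), $u_t$ increases strictly from $0$ to $1$, and $k$ is affine with slope $1-q/\eta$. This gives (i). Statement (ii) follows from $k(0)=q-1$ and $k(1)=q(\eta-1)/\eta$.

For (iii), let $\mathcal G$ and $\mathcal C$ be the gain and penalty terms of $\tilde J(a^{\star v};v)$. For $s>0$ we have $\tilde J(sa^{\star v};v)=s\mathcal G-s^{\eta+\alpha}\mathcal C$. This is maximal at $s=1$, so $\mathcal G=(\eta+\alpha)\mathcal C$. ∎

## References

Acciaio, B., and Çetin, U. (2026). Schrödinger's problem with constraints. arXiv:2605.05904.

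Back, K. (1992). Insider trading in continuous time. *Review of Financial Studies* 5, 387–409.

Barclay, M. J., and Warner, J. B. (1993). Stealth trading and volatility: Which trades move prices? *Journal of Financial Economics* 34, 281–305.

Carré, S., Collin-Dufresne, P., and Gabriel, F. (2022). Insider trading with penalties. *Journal of Economic Theory* 203, 105461.

Çetin, U. (2025). Insider trading with penalties in continuous time. *Journal of Economic Theory*, article 106061.

Kacperczyk, M., and Pagnotta, E. S. (2024). Legal risk and insider trading. *Journal of Finance* 79, 305–355.

Kyle, A. S. (1985). Continuous auctions and insider trading. *Econometrica* 53, 1315–1335.

Lenglart, É. (1977). Relation de domination entre deux processus. *Annales de l'Institut Henri Poincaré B* 13, 171–179.

Ma, J., Xia, W., and Zhang, J. (2025). Wealth or stealth? The camouflage effect in insider trading. arXiv:2512.06309.

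Qiao, B., and Xia, W. (2026). Insider and stealth trading with dynamic legal risk. arXiv:2605.27684.

Qiao, B., and Zhang, J. (2025). A new approach for the continuous time Kyle–Back strategic insider equilibrium problem. arXiv:2506.12281.
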